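# THE LIMITS OF STATISTICAL INGENUITY: FREQUENCIES, ROBUSTNESS, AND AMBIGUITY

Claude

*Autonomous unpublished manuscript*

A decision maker uses $t$ independent and identically distributed observations to bound the expected payoffs of acts valued in $[0,1]$. She may use any method that is valid under every distribution. I show that if she can establish a set of bounds throughout the $\varepsilon$-contamination neighborhood of a distribution $P$, then the raw frequencies of

$$(1+o(1))\,\frac{1-\varepsilon}{\varepsilon}\;t\ln(\varepsilon t)$$

draws from $P$ satisfy all of those bounds simultaneously, up to an expected error $o(t^{-1/2})$. Here $\varepsilon\le 1/2$, $\varepsilon t\to\infty$, and either the outcomes or the acts are countable. The result is uniform over outcome spaces, distributions, and methods, and its leading constant cannot be improved. A version for data-dependent bounds shows that ambiguity cannot be robustly removed from a family of events unless that family is uniformly learnable at $P$ with this many draws.

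KEYWORDS: Learning, distribution-free inference, robustness, statistical ambiguity.

> . . . instances, of which we have had no experience, must resemble those, of which we have had experience . . . —Hume, *A Treatise of Human Nature*.

## 1. INTRODUCTION

MODELS OF LEARNING UNDER AMBIGUITY usually begin by handing the decision maker a statistical method. In Al-Najjar (2009), she selects a family of events whose empirical frequencies are uniformly accurate, in the sense of Vapnik and Chervonenkis (1971). She then regards as possible every distribution that approximately matches those frequencies. When data are scarce, most events lie outside her model, and people who share the data may disagree about them. The interest of this conclusion lies in the suggestion that nobody could do much better. Yet the conclusion concerns one method, and a more resourceful statistician might know more.

Sometimes she would. Suppose the truth is uniform on $n$ outcomes. By examining repetitions in a sample of size of order $\sqrt n$, she can confirm that it is nearly uniform, and so pin down the probabilities of all $2^n$ events (Paninski (2008)). Frequencies need a sample of order $n$. How large can the advantage of ingenuity be?

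I answer this question, including the leading constant, for inferences that meet two requirements. The first is *validity*: a false conclusion must be unlikely to be accepted, whatever the distribution. The second is *robustness*: the conclusion must be reached both at $P$ and at distributions that put weight $1-\varepsilon$ on $P$ and the rest anywhere. Robustness excludes success that depends on an exactly correct guess. I allow $\varepsilon$ to vanish, provided the expected number $\varepsilon t$ of contaminated observations grows.

The answer is the quantity

$$H(t,\varepsilon)=\frac{1-\varepsilon}{\varepsilon}\;t\ln(\varepsilon t), \tag{1}$$

which I call the *horizon* of $t$ observations.

In Section 2, I consider arbitrary collections of bounds on the expectations of acts. Theorem 1 shows that whatever bounds a valid method robustly establishes with $t$ observations can be approximately established by checking frequencies in a sample slightly larger than $H(t,\varepsilon)$. It also exhibits bounds that a valid method robustly establishes, but that *every* sample slightly smaller than $H(t,\varepsilon)$ violates. With 10 percent contamination, for example, the greatest possible return to ingenuity is asymptotically equivalent to multiplying the sample size by $9\ln t$.

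Section 3 explains why. By Theorem 2, a sample from a suitable contamination of $P$ cannot be distinguished from a sample from a population of about $H(t,\varepsilon)$ individuals who were themselves drawn from $P$. Theorem 3 applies this to decision makers who choose their conclusions after seeing the data. It implies that uniform learning at $P$ is a necessary condition for robustly removing ambiguity, whatever the method.

Section 4 draws implications for disagreement and choice. All probabilities in this paper are countably additive and all samples are finite.

## 2. VALID INFERENCE AND EMPIRICAL FREQUENCIES

### 2.1. *Basic Setup*

Let $(X,\Sigma)$ be a measurable space of outcomes. An *act* is a measurable function $f:X\to[0,1]$, and $P(f)$ is its expectation under $P$. Events are identified with their indicators. The decision maker is interested in a family of acts $\mathcal F$. To avoid measurability problems, I assume throughout that *either $\mathcal F$ is countable, or $X$ is countable and all its subsets are events*.

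Write $P^t$ for the law of $t$ independent draws from $P$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$ for total variation distance. The empirical distribution of $N$ independent draws is $\nu_N$, and $E_P$ denotes expectation when these draws come from $P$. The contamination neighborhood of Huber (1964) is

$$U_\varepsilon(P)=\{(1-\varepsilon)P+\varepsilon R: R\text{ a probability on }\Sigma\}.$$

DEFINITION 1—Claims: A *claim* is a function $\ell:\mathcal F\to[0,1]$, read as the assertion that each $f$ has expectation at least $\ell(f)$. Its *violation* at $Q$ is

$$D(Q,\ell)=\sup_{f\in\mathcal F}\,\bigl(\ell(f)-Q(f)\bigr)^+ .$$

The claim is *true* at $Q$ if $D(Q,\ell)=0$, and *false* otherwise.

An upper bound on $f$ is a lower bound on $1-f$. If $X$ is finite and $\mathcal F$ contains all acts, every nonempty closed convex set of distributions is the set on which some claim is true. The violation lies in $[0,1]$, is convex in $Q$, and satisfies

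$$|D(Q,\ell)-D(Q',\ell)|\le\|Q-Q'\|. \tag{2}$$

DEFINITION 2: A claim is *established on a set $U$ with $t$ observations* if some test based on $t$ observations, possibly randomized, accepts with probability at least $2/3$ under every distribution in $U$, and with probability at most $1/3$ under every distribution at which the claim is false.

The test may be tailored to the claim and to $U$. There is no restriction on computation.

### 2.2. *Informal Motivation and Intuition*

Imagine a skeptic who offers another account of the data. Nature, he says, drew $N$ individuals from $P$ and gave them weights, and all subsequent observations came from this finite population. If his account cannot be refuted, a valid conclusion must hold for the population. It must then reflect the accidents of a sample of size $N$.

The evidence against the skeptic is that a finite population produces repetitions. Without contamination, he needs $N$ of order $t^2$ to avoid them. With contamination, a fraction $\varepsilon$ of the observations may display repetitions anyway. He can choose the weights and the contamination so that the two accounts produce almost the same pattern of repetitions.

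The smallest such $N$ solves an extremal problem. An outcome of probability $q$ contributes to the mean of an additive statistic through a function of $x=\sqrt{qt\ln(\varepsilon t)}$. Roughly, the statistic can be reliable only if this function oscillates no faster than $\cos 2x$. The Appendix constructs two measures that such functions cannot separate, and one such function that shows the construction to be optimal. The measures give the skeptic's account, and the function gives the statistician's test.

### 2.3. *The Horizon*

I write $H$ for $H(t,\varepsilon)$.

THEOREM 1—The Horizon: *For every $\gamma\in(0,1/3)$ there is $M$, depending only on $\gamma$, such that the following hold whenever $0<\varepsilon\le1/2$ and $\varepsilon t\ge M$.*

(i) *For every $X$, $\mathcal F$, and $P$, if a claim $\ell$ is established on $U_\varepsilon(P)$ with $t$ observations, then*

$$E_P\,D(\nu_N,\ell)\le\frac{\gamma}{\sqrt t}\qquad\text{for all }N\ge(1+\gamma)H .$$

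(ii) *Let $1\le N\le(1-\gamma)H$ and $\eta=\gamma/66$. Let $X$ be finite, let $\mathcal F$ consist of all events, and suppose that $P$ gives each outcome probability at most $\eta^2/H$. Then the claim*

$$\text{“every set of at most $N$ outcomes has probability at most $1-\eta$”} \tag{3}$$

*is established on $\{Q:\|Q-P\|\le\varepsilon\}\supset U_\varepsilon(P)$ with $t$ observations, by a nonrandomized test whose error probabilities are at most $\gamma$. Its violation at $\nu_N$ equals $\eta$ on every sample.*

Part (i) permits any test to be replaced by the same elementary one: draw $N\ge(1+\gamma)H$ observations and accept if $D(\nu_N,\ell)\le t^{-1/2}$. Under $P$, this test accepts with probability at least $1-\gamma$, by Markov's inequality. If $D(Q,\ell)>2t^{-1/2}$, some fixed act falls short of its bound by more than $2t^{-1/2}$. By Hoeffding's inequality for that act, the test then accepts under $Q$ with probability at most $e^{-2N/t}$.

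The replacement is itself robust if we use $H(t,\varepsilon/2)$ and require $\varepsilon t\ge2M$, since $U_{\varepsilon/2}(P')\subset U_\varepsilon(P)$ for every $P'\in U_{\varepsilon/2}(P)$.

Part (ii) shows that no smaller multiple of $H$ will do, even if the error in part (i) is only required to vanish. It also shows that the horizon is the same for contamination and total variation neighborhoods.

The horizon is the largest possible gain. In some problems there is no gain beyond a constant factor.

EXAMPLE 1: Let $P$ be uniform on the vector space $\{0,1\}^m$ over the field with two elements. Consider the claim that every subspace of dimension $m-1$ has probability at most $3/4$. There are fewer than $2^m$ such subspaces, so frequencies satisfy the claim with high probability once $N$ is a large multiple of $m$.

Now draw one of these subspaces at random and sample uniformly from it. The claim is then false. Under both this law and $P^t$, the sample is linearly independent with probability at least $1-2^{t-m+1}$, and conditionally on this it is uniform among linearly independent $t$-tuples. Any test that establishes the claim at $P$ therefore needs $t\ge m-2$.

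### 2.4. *Earlier Work*

Bounding valid inference by means of indistinguishable alternatives goes back at least to Bahadur and Savage (1956); see also Donoho (1988). Gollakota, Klivans, and Kothari (2023) used the finite-population argument, with its quadratic loss, to relate testable learning to Rademacher complexity. Bun, Desai, and Ferreira Pinto (2026) studied tests of a reference distribution against a general family of functions, with upper bounds in terms of Rademacher complexity.

Logarithmic gains over empirical frequencies are well known for particular problems, including support size, entropy, and the number of unseen species. See Raskhodnikova, Ron, Shpilka, and Smith (2009), Valiant and Valiant (2011), Jiao, Venkat, Han, and Weissman (2015), Orlitsky, Suresh, and Wu (2016), and Wu and Yang (2019). Canonne, Jain, Kamath, and Li (2022) studied the cost of tolerating a neighborhood in identity testing. Ferreira Pinto and Harms (2025) gave tests of support size closely related to (3). Blais, Ferreira Pinto, and Harms (2021) used support size to obtain testing lower bounds for many classes of functions.

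I take from this literature the comparison of Poisson mixtures and the use of statistics that are additive over outcomes. For fixed $\varepsilon$, its methods already yield the order $t\ln t$. Polyanskiy and Wu (2019) brought complex analysis to related extremal problems, and the identity in Appendix A.1 is an instance of the quadrature formulas of de Branges (1968).

What is new, to my knowledge, is a single bound covering every claim at every distribution, with its exact leading constant throughout the range $\varepsilon\le1/2$, $\varepsilon t\to\infty$. For comparison, the upper and lower constants of Wu and Yang (2019) do not meet even for the one problem of estimating support size.

## 3. DATA-DEPENDENT BELIEFS

A decision maker need not fix her claim in advance. She may examine the data before choosing her model, or the events on which to take a position. The same horizon applies.

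### 3.1. *Hidden Finite Populations*

A *weight vector* is $w\in[0,1]^N$ with $\sum_jw_j=1$. Given $P$, let $y_1,\dots,y_N$ be independent draws from $P$, independent of $w$, and set

$$Q_w=\sum_{j=1}^N w_j\delta_{y_j}.$$

THEOREM 2—Hidden Finite Populations: *For every $\gamma\in(0,1/3)$ there is $M$ with the following property. If $0<\varepsilon\le1/2$, $\varepsilon t\ge M$, and $N\ge(1+\gamma)H$, there is a random weight vector $w$ with $t\sum_jw_j^2\le\gamma$ such that, for every outcome space and every $P$, some random $P'\in U_\varepsilon(P)$ satisfies*

$$\bigl\|E[(P')^t]-E[Q_w^t]\bigr\|\le\gamma .$$

The law of $w$ does not depend on $P$, and neither $w$ nor $P'$ depends on the decision maker. The theorem also makes no reference to convexity, so it restricts inference about arbitrary properties of distributions.

### 3.2. *Valid Procedures*

DEFINITION 3: A *procedure* assigns a claim $\ell_s$ to each sample $s\in X^t$, with $\ell_s(f)$ measurable in $s$ for each $f$. Its set of beliefs is $\mu(s)=\{Q:D(Q,\ell_s)=0\}$. It is *$\alpha$-valid* if $Q^t\{s:Q\in\mu(s)\}\ge1-\alpha$ for every $Q$.

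THEOREM 3: *For every $\gamma\in(0,1/3)$ there is $M$ with the following property. Suppose $0<\varepsilon\le1/2$, $\varepsilon t\ge M$, and $N\ge(1+\gamma)H$. Then for every $\alpha$-valid procedure and every $P$, there is $P'\in U_\varepsilon(P)$ such that*

$$(P')^t\bigl\{s: E_P\,D(\nu_N,\ell_s)\le\gamma\bigr\}\ge1-\alpha-\gamma . \tag{4}$$

The inner expectation holds $s$ fixed and concerns a new sample of size $N$. Thus, at some distribution near $P$, everything the decision maker asserts is approximately true of the raw frequencies in somebody else's sample.

### 3.3. *The Necessity of Uniform Learning*

Let $\mathcal F$ be a family of events closed under complements. The procedure places the probability of $A$ in the interval $[\ell_s(A),1-\ell_s(A^c)]$. The events whose ambiguity is at most $r\ge0$ form the family

$$\mathcal C_r(s)=\{A\in\mathcal F:1-\ell_s(A)-\ell_s(A^c)\le r\}.$$

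COROLLARY 1: *On every sample $s$ in the event in* (4), *and for every $r\ge0$:*

(i) *The family $\mathcal C_r(s)$ is uniformly learned at $P$ by $N$ observations, in the sense that*

$$E_P\sup_{A\in\mathcal C_r(s)}|\nu_N(A)-P(A)|\le r+2\gamma .$$

(ii) *There is a family $\mathcal C$ of at most $2^N$ events, hence of Vapnik–Chervonenkis dimension at most $N$, such that every $A\in\mathcal C_r(s)$ satisfies $P(A\triangle B)\le 8(r+2\gamma)+4/\sqrt N$ for some $B\in\mathcal C$.*

The corollary derives, for an arbitrary valid procedure, a form of the restriction that Al-Najjar (2009) imposed on his decision makers. The conclusion is necessarily specific to $P$. If $P$ is concentrated on a few outcomes, the data reveal this, and all events become nearly unambiguous however large $X$ may be.

The horizon is sharp in Theorems 2 and 3 and in Corollary 1(i). To see this, take the procedure that asserts (3) when the test of Theorem 1(ii) accepts, and asserts nothing otherwise. When it accepts, all sets of at most $N$ outcomes have ambiguity at most $1-\eta$. Their largest frequency error is at least $1-\eta^2$.

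### 3.4. *The Role of Robustness*

If success is required only at $P$ itself, take equal weights and $N\ge t^2/\gamma$. With probability at least $1-\gamma$, no member of the population is sampled twice. The conclusion of Theorem 2 then holds with $P'=P$. The uniformity test mentioned in the Introduction shows that the order $t^2$ is needed.

Formula (1) describes the passage from this case to that of a fixed neighborhood. The horizon is of order $t^2$ when $\varepsilon t$ is a large constant. It is asymptotic to $\frac12t^{3/2}\ln t$ when $\varepsilon=t^{-1/2}$, and to $\frac{1-\varepsilon}{\varepsilon}t\ln t$ when $\varepsilon$ is fixed.

## 4. DISAGREEMENT AND DECISION MAKING

Theorem 1(ii) of Al-Najjar (2009) shows that, with scarce data, a uniformly learnable family contains a vanishing fraction of all events. The next result applies to every valid procedure, and shows that most events remain almost completely ambiguous.

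COROLLARY 2: *For every $\gamma\in(0,1/3)$ there is $M$ with the following property. Let $P$ be uniform on $n$ outcomes and let $\mathcal F$ consist of all events. Suppose $0<\varepsilon\le1/2$, $\varepsilon t\ge M$, and $(1+\gamma)H\le n\ln2$. For every $\alpha$-valid procedure there is $P'\in U_\varepsilon(P)$ under which, with probability at least $1-\alpha-\gamma$, all but a fraction $\gamma$ of the events satisfy*

$$\ell_s(A)\le\gamma\qquad\text{and}\qquad\ell_s(A^c)\le\gamma .$$

For the next two paragraphs, let $X$ be finite, and suppose the decision maker has drawn all deductions from a nonempty closed convex set of beliefs, so that $\ell_s(f)=\min_{Q\in\mu(s)}Q(f)$ for every act. For each event in Corollary 2, two Bayesians who select beliefs from $\mu(s)$ can then assign it probabilities at most $\gamma$ and at least $1-\gamma$, respectively. They can do so while sharing both the data and the method.

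Theorem 3 also restricts choice. Under the criterion of Bewley (1986), $f\succsim_s g$ if $Q(f)\ge Q(g)$ for all $Q\in\mu(s)$. Equivalently, $\ell_s((1+f-g)/2)\ge1/2$. On the event in (4), therefore,

$$E_P\sup_{f\succsim_s g}\bigl(\nu_N(g)-\nu_N(f)\bigr)\le2\gamma .$$

All the rankings she is prepared to make are approximately confirmed, simultaneously, by frequencies at the horizon. Under the criterion of Gilboa and Schmeidler (1989), her valuation of $f$ is $\ell_s(f)$, and (4) directly bounds the largest amount by which a valuation exceeds the sample average.

Finally, consider the value $V(Q)=\sup_{f\in\mathcal F}Q(f)$ of a menu of acts. The in-sample optimum $V(\nu_N)$ is biased upward by overfitting. There is a limit to how much of this bias any method can remove.

COROLLARY 3: *Let $\gamma$, $\varepsilon$, $t$, and $N$ be as in Theorem* 1(i). *Suppose that, under every $Q$, some fixed estimator based on $t$ observations lies within $r$ of $V(Q)$ with probability at least $2/3$. Then for every $P$,*

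$$0\le E_PV(\nu_N)-V(P)\le 2r+\varepsilon+\frac{\gamma}{\sqrt t}.$$

## APPENDIX: PROOFS

Limits are taken as $\varepsilon t\to\infty$. They are uniform in $\varepsilon\le1/2$, the outcome space, the distribution, and the procedure. Implied constants may depend on $\gamma$.

I use two standard variance bounds; see Boucheron, Lugosi, and Massart (2013).

- *Efron–Stein:* If changing the $j$th of several independent variables changes a function by at most $c_j$, the variance of the function is at most $\sum_jc_j^2$.
- *Poisson Poincaré:* If $k$ is Poisson with mean $\lambda$, then $\operatorname{Var}h(k)\le\lambda E[(h(k+1)-h(k))^2]$.

Campbell's formulas and the marking theorem for Poisson processes can be found in Kingman (1993). Write $\pi_k(\lambda)=e^{-\lambda}\lambda^k/k!$.

### A.1. *Two Measures and an Extremal Function*

Fix $b\ge1$ and define the entire functions

$$G_0(z)=\sin z+bz\cos z,\qquad G_1(z)=\cos z-bz\sin z .$$

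They satisfy $G_1\pm iG_0=(1\pm ibz)e^{\pm iz}$, so $G_0^2+G_1^2=1+b^2z^2$. Hence

$$\phi(z)=\Bigl(\frac{\sin z}{z}+b\cos z\Bigr)^2-b^2=\frac{1-G_1(z)^2}{z^2}$$

is even and entire, with $\phi(0)=1+2b$. For real $x$, the two expressions give

$$-b^2\le\phi(x)\le\min\{1+2b,\,x^{-2}\}. \tag{A.1}$$

For $|x|\le1$ we have $(\sin x)/x\ge\cos x>0$, so

$$\phi(x)\ge(1+b)^2\cos^2x-b^2\ge1+2b-4b^2x^2. \tag{A.2}$$

Since $|\cos z|$ and $|(\sin z)/z|$ are at most $e^{|\operatorname{Im}z|}$, we also have

$$|\phi(z)|\le5b^2e^{2|\operatorname{Im}z|}. \tag{A.3}$$

Let $\theta(x)=x+\arctan(bx)$. On the real line,

$$G_0=\sqrt{1+b^2x^2}\,\sin\theta,\qquad G_1=\sqrt{1+b^2x^2}\,\cos\theta .$$

For each integer $j$, define $x_j$ by $\theta(x_j)=j\pi/2$. Then $x_0=0$ and $|x_j|\ge(|j|-1)\pi/2$. Give $x_j$ the mass

$$\frac{b}{1+b+b^2x_j^2}.$$

Let $\sigma_0$ be the finite measure formed by the points with even $j$, which are the real zeros of $G_0$. Let $\sigma_1$ be the one formed by the points with odd $j$, which are the real zeros of $G_1$.

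LEMMA A.1: (i) *If $F$ is entire and $|F|\le K$ on the strip $|\operatorname{Im}z|\le y$, where $y>0$, then*

$$\Bigl|\int F\,d\sigma_0-\int F\,d\sigma_1\Bigr|\le\frac{2K}{(1+by)\sinh2y}.$$

(ii) *Both $\sigma_0$ and $\sigma_1$ are probability measures, and*

$$\sigma_0\{0\}=\frac b{1+b},\qquad\int x^{-2}\,d\sigma_1=b .$$

(iii) *There is an absolute constant $C$ such that, for $L\ge1$ and $i=0,1$,*

$$\int\min\{1,x^2/L\}\,d\sigma_i\le \frac{C}{b\sqrt L}.$$

PROOF: (i) Put $W=G_0G_1$. Then

$$4iW(z)=(1+ibz)^2e^{2iz}-(1-ibz)^2e^{-2iz}.$$

In the upper half-plane $|1+ibz|\le|1-ibz|$. Together with conjugate symmetry, this gives

$$|W(x\pm iy)|\ge\tfrac12\bigl((1+by)^2+b^2x^2\bigr)\sinh2y . \tag{A.4}$$

Thus all zeros of $W$ are real. On the real line $W=\frac12(1+b^2x^2)\sin2\theta$, so the zeros are the points $x_j$, and

$$W'(x_j)=(-1)^j(1+b+b^2x_j^2).$$

Integrate $bF/W$ around the rectangle $|\operatorname{Re}z|\le R$, $|\operatorname{Im}z|\le y$, with $R\to\infty$ through $\pi/4+\pi\mathbb N$. We have

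$$W(z)=\tfrac12(1-b^2z^2)\sin2z+bz\cos2z .$$

On the vertical sides $|\sin2z|\ge1$ and $|\cos 2z|$ is bounded, so their contribution vanishes. The residues sum to $\int F\,d\sigma_0-\int F\,d\sigma_1$. By (A.4), the absolute value of this sum is at most

$$\frac b{2\pi}\cdot2\cdot\frac{2K}{\sinh2y}\int_{-\infty}^{\infty}\frac{dx}{(1+by)^2+b^2x^2}=\frac{2K}{(1+by)\sinh2y}.$$

(ii) Letting $y\to\infty$ in (i) shows that the two measures give the same integral to every entire $F$ with $|F(z)|=O(e^{2|\operatorname{Im}z|})$. Taking $F=1$, their total masses agree. The mass at $0$ is $b/(1+b)$ by definition.

Next take

$$F(z)=\frac{\sin z}{z}\,G_1(z)=\frac{\sin z\cos z}{z}-b\sin^2z .$$

This function vanishes on the support of $\sigma_1$ and equals $1$ at $0$. At the other points of the support of $\sigma_0$ we have $\sin x=-bx\cos x$, so it equals $-b$. Therefore $\sigma_0(\mathbb R\setminus\{0\})=1/(1+b)$, and both total masses are $1$.

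Finally take $F=\phi$. It equals $x^{-2}$ on the support of $\sigma_1$ and $-b^2$ at the nonzero points of the support of $\sigma_0$. Hence

$$\int x^{-2}\,d\sigma_1=\frac{b(1+2b)-b^2}{1+b}=b .$$

(iii) The integral is at most $b^{-1}\sum_{j\ne0}\min\{x_j^{-2},L^{-1}\}$. Use the second bound for $|j|\le1+\sqrt L$ and the first for the remaining terms. *Q.E.D.*

LEMMA A.2: *For every $L\ge1$ and every integer $k\ge0$,*

$$\Bigl|\int\pi_k(x^2/L)\,d\sigma_0-\int\pi_k(x^2/L)\,d\sigma_1\Bigr|\le\frac{10\,e^{-L/2}}{bL}.$$

PROOF: Since $|z|^2-\operatorname{Re}(z^2)=2(\operatorname{Im}z)^2$,

$$|\pi_k(z^2/L)|=e^{2(\operatorname{Im}z)^2/L}\,\pi_k(|z|^2/L)\le e^{2(\operatorname{Im}z)^2/L}.$$

Apply Lemma A.1(i) with $y=L/2$ and $K=e^{L/2}$, and use $\sinh L\ge0.4e^L$. *Q.E.D.*

### A.2. *Proof of Theorem 2*

The proof has three steps. I construct two random measures, check that they have the required forms after normalization, and compare the samples they generate.

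#### A.2.1. *Construction*

Choose $\kappa\in(0,1)$ with $(1+\kappa)^4\le1+\gamma$, and set

$$L=\ln(\varepsilon t),\qquad T=(1+\kappa)t,\qquad b=(1+\kappa)\frac{1-\varepsilon}{\varepsilon},\qquad\beta=\frac1{bL}.$$

Note that $b\ge1$ and $1/2\le b\varepsilon\le2$. Let $\lambda(x)=x^2/((1+\kappa)L)$. For $i=0,1$, define a measure $\rho_i$ on $[0,\infty)$ by

$$\int h\,d\rho_i=\int h(\lambda(x))\,e^{-\kappa\lambda(x)}\,d\sigma_i(x)+\beta\int_0^\infty h(\lambda)\,\kappa^2\lambda e^{-\kappa\lambda}\,d\lambda . \tag{A.5}$$

Both $1-e^{-\kappa\lambda}$ and $\kappa\lambda e^{-\kappa\lambda}$ are at most $\min\{1,\lambda\}$. Lemma A.1(iii) therefore gives

$$\rho_i([0,\infty))=1+o(1),\qquad\int\lambda\,d\rho_i=O\Bigl(\frac1{b\sqrt L}\Bigr). \tag{A.6}$$

By Lemma A.1(ii), $\rho_0\{0\}=b/(1+b)$, $\rho_1\{0\}=0$, and

$$\rho_0((0,\infty))\le\frac1{1+b}+\beta,\qquad\int\lambda^{-1}\,d\rho_1\le(1+\kappa)Lb+\beta . \tag{A.7}$$

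For each $i$, let $\{\lambda_j\}$ be a Poisson process on $(0,\infty)$ with the finite intensity $T\lambda^{-1}\rho_i(d\lambda)$, counting points with multiplicity. Attach to each point an independent location $y_j$ drawn from $P$. Put

$$\Gamma_i=T\rho_i\{0\}\,P+\sum_j\lambda_j\delta_{y_j},\qquad J_i=\sum_j\lambda_j .$$

Campbell's formulas give

$$EJ_i=T\rho_i((0,\infty)),\qquad\operatorname{Var}J_i=E\sum_j\lambda_j^2=T\int\lambda\,d\rho_i=O\Bigl(\frac T{b\sqrt L}\Bigr). \tag{A.8}$$

In particular, $\Gamma_i(X)/T\to1$ in probability.

#### A.2.2. *Normalization*

The coefficient of $P$ in $\Gamma_0$ is $d=Tb/(1+b)$. By (A.7), $EJ_0\le(1+2/L)\,d/b$. By (A.8), $\operatorname{Var}J_0=o((d/b)^2)$, since $T/b\to\infty$. Hence, with probability tending to $1$,

$$J_0\le(1+\kappa)\frac db=\frac{\varepsilon}{1-\varepsilon}\,d .$$

On this event, $P'=\Gamma_0/\Gamma_0(X)$ belongs to $U_\varepsilon(P)$. Off this event, set $P'=P$.

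By (A.7), the number of points in $\Gamma_1$ is Poisson with mean at most $((1+\kappa)^3+o(1))H$. With probability tending to $1$, this number is at most $N$ and $J_1\ge t$. In that case

$$t\sum_j(\lambda_j/J_1)^2\le t^{-1}\sum_j\lambda_j^2,$$

and the right side tends to $0$ in probability by (A.8).

When there are at most $N$ points, $J_1\ge t$, and this right side is at most $\gamma$, let $w_j=\lambda_j/J_1$, padded with zeros. Then $Q_w=\Gamma_1/\Gamma_1(X)$. Otherwise let $w$ be uniform, which satisfies $t\sum_jw_j^2=t/N\le1/L\le\gamma$. The law of $w$ does not depend on $P$.

#### A.2.3. *Comparing the Samples*

Given $\Gamma_i$, draw a Poisson process with intensity $\Gamma_i$, put its points in random order, and report the first $t$. Report failure if there are fewer than $t$ points. Since $\Gamma_i(X)/T\to1$, failure has probability $o(1)$. Given $\Gamma_i$ and no failure, the report consists of $t$ independent draws from $\Gamma_i/\Gamma_i(X)$. Its law is therefore within $o(1)$ of $E[(P')^t]$ when $i=0$, and of $E[Q_w^t]$ when $i=1$.

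The observations come in clusters. The point $\lambda_j$ produces a Poisson number of copies of $y_j$, with mean $\lambda_j$. Each observation from the component $T\rho_i\{0\}P$ counts as a cluster of size $1$. Given the cluster sizes, the cluster locations are independent draws from $P$. This remains true if $P$ has atoms, in which case different clusters may share a location. Thus, for both values of $i$, the report is obtained by the same randomization from the numbers of clusters of each size. It suffices to compare the laws of those numbers.

By the marking theorem, the numbers of clusters of size $k+1$, for $k\ge0$, are independent Poisson variables. Since $\lambda^{-1}\pi_{k+1}(\lambda)=\pi_k(\lambda)/(k+1)$, their means are

$$m_{i,k}=\frac T{k+1}\int\pi_k(\lambda)\,d\rho_i(\lambda).$$

The mass of $\rho_0$ at $0$ accounts for the additional clusters of size $1$.

The second term in (A.5) is common to both measures, and it gives

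$$m_{i,k}\ge T\beta\kappa^2(1+\kappa)^{-k-2}.$$

For the first term, $e^{-\kappa\lambda(x)}\pi_k(\lambda(x))=(1+\kappa)^{-k}\pi_k(x^2/L)$. Lemma A.2 then gives

$$|m_{0,k}-m_{1,k}|\le T(1+\kappa)^{-k}\,\frac{10\,e^{-L/2}}{bL}.$$

The relative entropy between Poisson laws with means $m$ and $m'$ is at most $(m-m')^2/m'$. The relative entropy between the two sequences of cluster counts is therefore at most

$$\sum_{k\ge0}\frac{(m_{0,k}-m_{1,k})^2}{m_{1,k}}=O\Bigl(\frac{Te^{-L}}{\beta b^2L^2}\Bigr)=O\Bigl(\frac1{b\varepsilon L}\Bigr)=o(1).$$

By Pinsker's inequality, their total variation distance tends to $0$. *Q.E.D.*

### A.3. *Proofs of Theorem 1(i) and Theorem 3*

LEMMA A.3: *For every fixed weight vector $w$ and claim $\ell$,*

$$E_PD(\nu_N,\ell)\le E\,D(Q_w,\ell),\qquad\operatorname{Var}D(Q_w,\ell)\le\sum_jw_j^2 .$$

PROOF: Permuting the weights leaves the law of $Q_w$ unchanged. The average of the $N!$ permuted measures is the empirical distribution of $y_1,\dots,y_N$. The first inequality follows from convexity. By (2), changing $y_j$ changes $D(Q_w,\ell)$ by at most $w_j$, so the second follows from the Efron–Stein inequality. *Q.E.D.*

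PROOF OF THEOREM 1(i): Apply Theorem 2 with $\delta=\gamma^2/4<1/12$ in place of $\gamma$. The test accepts with probability at least $2/3$ under $E[(P')^t]$, and hence with probability at least $7/12$ under $E[Q_w^t]$. The latter probability is at most $1/3+\Pr\{D(Q_w,\ell)=0\}$.

There is therefore a value of $w$ given which $D(Q_w,\ell)=0$ with probability at least $1/4$. For this value, Lemma A.3 gives

$$\tfrac14\bigl(E\,D(Q_w,\ell)\bigr)^2\le\operatorname{Var}D(Q_w,\ell)\le\delta/t .$$

Hence $E_PD(\nu_N,\ell)\le2\sqrt{\delta/t}=\gamma/\sqrt t$. *Q.E.D.*

PROOF OF THEOREM 3: Choose $\delta\in(0,\gamma)$ with $\delta+(\delta+\sqrt\delta)/\gamma<\gamma$, and apply Theorem 2 with $\delta$ in place of $\gamma$. Write $h(s)=E_PD(\nu_N,\ell_s)$.

Generate $s$ from $Q_w^t$ by drawing $t$ independent indices according to $w$ and reporting their locations. Let $I$ be the set of indices drawn, and let $u=\sum_{j\in I}w_j$. Then $Eu\le E[t\sum_jw_j^2]\le\delta$.

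Replace each $y_j$, $j\in I$, by a fresh draw from $P$, and call the resulting measure $\widetilde Q$. We have $\|\widetilde Q-Q_w\|\le u$. Given $(w,I,s)$, the locations of $\widetilde Q$ are independent draws from $P$. Put

$$v=E\bigl[D(\widetilde Q,\ell_s)\mid w,I,s\bigr].$$

Lemma A.3, applied conditionally, gives $h(s)\le v$ and $E|D(\widetilde Q,\ell_s)-v|\le\sqrt\delta$.

By validity, $D(Q_w,\ell_s)=0$ with probability at least $1-\alpha$. On this event, (2) gives $D(\widetilde Q,\ell_s)\le u$, and so

$$h(s)\le u+|D(\widetilde Q,\ell_s)-v| .$$

Markov's inequality yields $\Pr\{h(s)>\gamma\}\le\alpha+(\delta+\sqrt\delta)/\gamma$. Changing the law of $s$ to $E[(P')^t]$ adds at most $\delta$. Some realization of $P'$ therefore satisfies (4). *Q.E.D.*

### A.4. *Proof of Theorem 1(ii)*

The last assertion is immediate, since $\nu_N$ is supported on at most $N$ outcomes. For the test, set

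$$b=\frac{1-\varepsilon}{\varepsilon},\qquad\kappa=\frac\gamma{12},\qquad L=\ln(\varepsilon t),\qquad\Lambda=(1-\kappa)L,\qquad T=(1-\kappa)t .$$

Then $H=btL$, $\varepsilon(1+b)=1$, and $1\le b\le1/\varepsilon$. We may assume $L\ge1$.

Suppose first that the number of observations is Poisson with mean $T$. Under a distribution $Q=(q_y)_{y\in X}$, the counts $k_y$ of the outcomes are then independent Poisson variables with means $Tq_y$.

#### A.4.1. *The Test*

Since $\phi$ is even, there are real numbers $a_k$ such that

$$e^z\phi\bigl(\sqrt{\Lambda z}\bigr)=\sum_{k\ge0}a_k\frac{z^k}{k!}$$

for all complex $z$. Here $a_0=1+2b\le3b$. If $v=|\operatorname{Im}\sqrt z|$, then $\operatorname{Re}z=|z|-2v^2$. By (A.3), the left side has modulus at most

$$5b^2\exp\bigl(|z|-2v^2+2\sqrt\Lambda\,v\bigr)\le5b^2e^{|z|+\Lambda/2}.$$

Cauchy's estimate on the circle $|z|=k$, together with $k!\le e\sqrt k\,(k/e)^k$, gives

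$$|a_k|\le14\,b^2\sqrt k\,e^{\Lambda/2}\qquad(k\ge1). \tag{A.9}$$

Define

$$Y=\frac1T\sum_{y:\,k_y\ge2}k_y,\qquad Z=\frac1T\sum_{y:\,k_y\ge1}k_y(1-\kappa)^{k_y-1}a_{k_y-1}.$$

The test accepts if $Y\le3\varepsilon$ and $Z\ge b(1-\gamma/3)$.

#### A.4.2. *Means and Variances*

If $k$ is Poisson with mean $\lambda$, then $E[k\,h(k-1)]=\lambda E\,h(k)$. It follows that

$$EY=\tau(Q):=\sum_yq_y(1-e^{-Tq_y}),\qquad EZ=\sum_yq_y\,g(Tq_y),$$

where

$$g(\lambda)=e^{-\kappa\lambda}\phi\bigl(\sqrt{(1-\kappa)\Lambda\lambda}\bigr).$$

By (A.1),

$$-b^2\le g(\lambda)\le\min\Bigl\{3b,\ \frac1{(1-\kappa)\Lambda\lambda}\Bigr\}. \tag{A.10}$$

The increments of the function $k\mapsto k\mathbf 1\{k\ge2\}$ are $0$ at $k=0$ and at most $2$ elsewhere. The Poisson Poincaré inequality gives

$$\operatorname{Var}Y\le4\tau(Q)/T. \tag{A.11}$$

For $Z$, bound the variance of each summand by its second moment. Using (A.9) and the boundedness of $k(k+1)(1-\kappa)^{2k}$,

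$$\operatorname{Var}Z\le\frac1T\sum_yq_y\,E\bigl[(k_y+1)(1-\kappa)^{2k_y}a_{k_y}^2\bigr]\le\frac{9b^2}T+O\Bigl(\frac{b^4e^\Lambda\tau(Q)}T\Bigr).$$

Whenever $\tau(Q)\le4\varepsilon$, it follows that

$$\frac{\operatorname{Var}Z}{b^2}=O\Bigl(\frac1T+\frac{e^\Lambda}{\varepsilon T}\Bigr)=O\bigl((\varepsilon t)^{-\kappa}\bigr)=o(1). \tag{A.12}$$

#### A.4.3. *Error Probabilities*

Suppose (3) is false at $Q$. If $\tau(Q)>4\varepsilon$, then (A.11) and Chebyshev's inequality give $\Pr\{Y\le3\varepsilon\}\le16/(\varepsilon T)=o(1)$.

If instead $\tau(Q)\le4\varepsilon$, choose a set $S$ of at most $N$ outcomes with $Q(S)>1-\eta$. Apply the second upper bound in (A.10) on $S$ and the first off $S$. This gives

$$EZ\le\frac N{(1-\kappa)\Lambda T}+3b\eta\le b\Bigl(\frac{1-\gamma}{(1-\kappa)^3}+3\eta\Bigr)\le b\Bigl(1-\frac\gamma2\Bigr).$$

By (A.12), the test again accepts with probability $o(1)$.

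Now suppose $\|Q-P\|\le\varepsilon$. Call an outcome *heavy* if $q_y>\eta/H$, and let $m$ be the total $Q$-probability of the heavy outcomes. Each heavy outcome has $P\{y\}\le\eta q_y$. Hence $(1-\eta)m\le\varepsilon$, and so $m\le(1+2\eta)\varepsilon$.

Every other outcome has $Tq_y\le\eta/(bL)$. Since $1/b\le2\varepsilon$, this yields

$$\tau(Q)\le m+\frac\eta{bL}\le2\varepsilon .$$

For each outcome that is not heavy, (A.2) also gives

$$g(Tq_y)\ge(1-\eta)(1+2b-4\eta b)\ge1+2b-7\eta b .$$

Using the lower bound in (A.10) for the heavy outcomes, we obtain

$$\begin{aligned}EZ&\ge1+2b-7\eta b-m(1+b)^2\\&\ge1+2b-7\eta b-(1+2\eta)(1+b)\\&\ge b(1-11\eta)=b\Bigl(1-\frac\gamma6\Bigr).\end{aligned}$$

By (A.11) and (A.12), the test accepts with probability $1-o(1)$.

To implement the test with exactly $t$ observations, draw the Poisson sample size and reject if it exceeds $t$. This changes the error probabilities by $o(1)$. Finally, accept a sample if and only if this randomized test accepts it with probability at least $1/2$. This removes the randomization and at most doubles each error probability. *Q.E.D.*

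### A.5. *Proofs of the Corollaries*

PROOF OF COROLLARY 1: By convexity, $D(P,\ell_s)\le E_PD(\nu_N,\ell_s)\le\gamma$. For $A\in\mathcal C_r(s)$,

$$\begin{aligned}\nu_N(A)-P(A)&\le\bigl[1-\ell_s(A^c)+D(\nu_N,\ell_s)\bigr]-\bigl[\ell_s(A)-\gamma\bigr]\\&\le r+\gamma+D(\nu_N,\ell_s).\end{aligned}$$

The family is closed under complements, so (i) follows by taking expectations.

For (ii), assume the family is nonempty, and let $\xi_1,\dots,\xi_N$ be independent fair signs. All suprema below are over $\mathcal C_r(s)$. The symmetrization, contraction, and desymmetrization inequalities (Boucheron, Lugosi, and Massart (2013, Chapter 11)) give, in turn,

$$\begin{aligned}E\sup_{A,B}(P-\nu_N)(A\triangle B)&\le2E\sup_{A,B}\frac1N\sum_j\xi_j|\mathbf 1_A(y_j)-\mathbf 1_B(y_j)|\\&\le4E\sup_A\frac1N\sum_j\xi_j\mathbf 1_A(y_j)\\&\le8E\sup_A|\nu_N(A)-P(A)|+\frac4{\sqrt N}.\end{aligned}$$

Fix a sample on which the first supremum is at most its expectation. The events of $\mathcal C_r(s)$ have at most $2^N$ distinct intersections with this sample. Let $\mathcal C$ contain one event for each. Every $A$ then has a representative $B\in\mathcal C$ with $\nu_N(A\triangle B)=0$, and the bound follows from (i). *Q.E.D.*

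PROOF OF COROLLARY 2: Apply Theorem 3 with $\delta=\gamma^2/4$ in place of $\gamma$ and $N=\lceil(1+\delta)H\rceil$. For large $M$, the ratio $N/n$ is less than $\ln2$ by an amount depending only on $\gamma$.

Let $S$ be the support of $\nu_N$. Its cardinality has variance at most $N$ and mean

$$n\bigl(1-(1-1/n)^N\bigr)\le n\bigl(\tfrac12-c\bigr),$$

where $c>0$ depends only on $\gamma$. If $k$ is an independent binomial variable with parameters $n$ and $1/2$, then $k\ge\#S$ with probability $1-o(1)$.

When $k\ge\#S$, let $A$ be a uniformly chosen $k$-element set containing $S$. Otherwise let it be a uniformly chosen $k$-element set. By symmetry, $A$ is uniform among all $2^n$ events. When $A\supset S$, we have $\ell_s(A^c)\le D(\nu_N,\ell_s)$.

On the event supplied by Theorem 3, the average of $\ell_s$ over all events is thus at most $\delta+o(1)\le\gamma^2/2$. At most a fraction $\gamma/2$ of the events have $\ell_s(A)>\gamma$, and the same is true of their complements. *Q.E.D.*

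PROOF OF COROLLARY 3: The first inequality follows from convexity. For the second, put $c=V(P)+\varepsilon+2r$. We may assume $c<1$. The assertion $V(Q)\le c$ is a claim about the acts $1-f$, with violation $(V(Q)-c)^+$.

Accept this claim if the estimate is at most $c-r$. On $U_\varepsilon(P)$ we have $V\le c-2r$, so acceptance has probability at least $2/3$. Where $V>c$, acceptance has probability at most $1/3$. Theorem 1(i) now gives $E_P(V(\nu_N)-c)^+\le\gamma/\sqrt t$. *Q.E.D.*

## REFERENCES

AL-NAJJAR, N. I. (2009): “Decision Makers as Statisticians: Diversity, Ambiguity, and Learning,” *Econometrica*, 77, 1339–1369.

BAHADUR, R. R., AND L. J. SAVAGE (1956): “The Nonexistence of Certain Statistical Procedures in Nonparametric Problems,” *Annals of Mathematical Statistics*, 27, 1115–1122.

BEWLEY, T. (1986): “Knightian Decision Theory: Part I,” Discussion Paper 807, Cowles Foundation.

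BLAIS, E., R. FERREIRA PINTO JR., AND N. HARMS (2021): “VC Dimension and Distribution-Free Sample-Based Testing,” in *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

BOUCHERON, S., G. LUGOSI, AND P. MASSART (2013): *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford: Oxford University Press.

BUN, M., R. DESAI, AND R. FERREIRA PINTO JR. (2026): “Testing Distributions Against Bounded Distinguishers,” arXiv:2607.15645.

CANONNE, C. L., A. JAIN, G. KAMATH, AND J. LI (2022): “The Price of Tolerance in Distribution Testing,” in *Proceedings of the 35th Conference on Learning Theory*.

DE BRANGES, L. (1968): *Hilbert Spaces of Entire Functions*. Englewood Cliffs, NJ: Prentice-Hall.

DONOHO, D. L. (1988): “One-Sided Inference About Functionals of a Density,” *Annals of Statistics*, 16, 1390–1420.

FERREIRA PINTO JR., R., AND N. HARMS (2025): “Testing Support Size More Efficiently Than Learning Histograms,” in *Proceedings of the 57th ACM Symposium on Theory of Computing*.

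GILBOA, I., AND D. SCHMEIDLER (1989): “Maxmin Expected Utility With Non-Unique Prior,” *Journal of Mathematical Economics*, 18, 141–153.

GOLLAKOTA, A., A. R. KLIVANS, AND P. K. KOTHARI (2023): “A Moment-Matching Approach to Testable Learning and a New Characterization of Rademacher Complexity,” in *Proceedings of the 55th ACM Symposium on Theory of Computing*.

HUBER, P. J. (1964): “Robust Estimation of a Location Parameter,” *Annals of Mathematical Statistics*, 35, 73–101.

JIAO, J., K. VENKAT, Y. HAN, AND T. WEISSMAN (2015): “Minimax Estimation of Functionals of Discrete Distributions,” *IEEE Transactions on Information Theory*, 61, 2835–2885.

KINGMAN, J. F. C. (1993): *Poisson Processes*. Oxford: Oxford University Press.

ORLITSKY, A., A. T. SURESH, AND Y. WU (2016): “Optimal Prediction of the Number of Unseen Species,” *Proceedings of the National Academy of Sciences*, 113, 13283–13288.

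PANINSKI, L. (2008): “A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data,” *IEEE Transactions on Information Theory*, 54, 4750–4755.

POLYANSKIY, Y., AND Y. WU (2019): “Dualizing Le Cam's Method for Functional Estimation, With Applications to Estimating the Unseens,” arXiv:1902.05616.

RASKHODNIKOVA, S., D. RON, A. SHPILKA, AND A. SMITH (2009): “Strong Lower Bounds for Approximating Distribution Support Size and the Distinct Elements Problem,” *SIAM Journal on Computing*, 39, 813–842.

VALIANT, G., AND P. VALIANT (2011): “Estimating the Unseen: An $n/\log(n)$-Sample Estimator for Entropy and Support Size, Shown Optimal via New CLTs,” in *Proceedings of the 43rd ACM Symposium on Theory of Computing*.

VAPNIK, V. N., AND A. Y. CHERVONENKIS (1971): “On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities,” *Theory of Probability and Its Applications*, 16, 264–280.

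WU, Y., AND P. YANG (2019): “Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen,” *Annals of Statistics*, 47, 857–883.
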